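# Prescribing the set of optimal controls of a box constrained semilinear elliptic problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the quadratic tracking problem for the Dirichlet problem $-\Delta y+\phi(y)=u$ in a smooth bounded domain of $\mathbb R^n$, $n\ge2$. The function $\phi$ is smooth and nondecreasing, the control cost is positive, and the control lies between two finite constants. Only the target is allowed to vary. If $\phi$ is affine on the range of the feasible states, the solution is unique. We prove that in every other case, each nonempty compact subset of $\mathbb R^n$ is bi-Lipschitz homeomorphic to the set of global solutions for some smooth target. More precisely, each smooth function on the closed unit ball of $\mathbb R^n$ is, up to a positive factor and an additive constant, the minimal cost as a function of $n$ moments of the control. These targets can be taken arbitrarily close to one for which the solution is unique and satisfies the no-gap second order sufficient condition. For suitable smooth targets, and even if $\phi(y)=y^3$, the Kurdyka–Łojasiewicz inequality fails and the projected gradient method with small constant steps does not converge for an open set of starting points.

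**Key-words:** Optimal control, semilinear elliptic equations, second order conditions, sensitivity analysis, nonuniqueness, free boundaries, Radon transform, Nash–Moser iteration.

**AMS subject classifications** 49K40, 49K20, 35J61, 44A12, 58C15, 90C31.

## 1 Introduction

This paper concerns the set of solutions of the model problem studied by Bonnans [6]. There, polyhedricity and Legendre forms lead to a second order sufficient condition without gap, and this condition alone bounds the displacement of the solutions when the target is perturbed. Unlike the stronger conditions of [9, 16], it does not assert that the perturbed solution is unique, and the expansions in [6] are stated along subsequences. Two questions remain. What can the set of perturbed solutions look like? And what structure is left at a solution where the sufficient condition fails, the case compared in [6] with Jacobi's theory?

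We show that any smooth behavior in $n$ variables occurs, $n$ being the space dimension. Fix a smooth bounded domain with $n\ge2$, a positive control cost, finite constant bounds, and a smooth nondecreasing nonlinearity that is not affine on the range of the feasible states. By the choice of a smooth target alone, we realize any smooth function on the unit ball, after rescaling, as an exact finite dimensional reduction of the problem (theorem 5.1). The global solutions may thus form a Cantor set, a circle, a ball, or a bi-Lipschitz copy of any other nonempty compact subset of $\mathbb R^n$. All this happens arbitrarily close to one problem that satisfies the condition of [6].

Uniqueness is known when the adjoint state is small [2]. Pighin [12] found targets with at least two global solutions, on a ball and without constraints. Christof and Hafemeyer [7] obtained nonuniqueness in an abstract setting where a desired control may also be chosen. These results do not describe the solution set. Closer in spirit are [13, 14], where a space dependent nonlinearity is designed so that a heat equation contains a nonconvergent planar gradient flow. Here the equation is given and may be polynomial. The flexibility comes from the free boundary of the active set.

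Section 2 states the problem. Section 3 studies a model whose solutions are the translates of one bump. The derivative of its reduced cost with respect to the data is, to leading order, a Radon transform over the free boundaries, and we invert it within a Nash–Moser scheme. In section 4 we build a target for which the second order subproblem is close to this model. Section 5 contains the main theorem, and section 6 its consequences for descent methods.

## 2 A box constrained problem of elliptic type

The following assumptions hold throughout. The set $\Omega\subset\mathbb R^n$, $n\geq2$, is open, bounded and connected, with $C^\infty$ boundary and points denoted by $\omega$. The function $\phi\in C^\infty(\mathbb R)$ is nondecreasing, $N>0$, and $a<b$ are real numbers. The *state* $y_u$ solves
$$-\Delta y+\phi(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{2.1}$$
We endow $K:=\{u\in L^2(\Omega);\ a\le u\le b\}$ with the $L^2$ distance and consider
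$$(P_\tau)\qquad \operatorname{Min}_{u\in K}\ F(u,\tau):=\tfrac12\|y_u-\tau\|_2^2+\tfrac N2\|u\|_2^2 .$$
All targets $\tau$ will be bounded. The set of global solutions is denoted by $S(P_\tau)$.

We use freely the maximum principle and the $W^{2,s}$ and Schauder estimates [8]. Feasible states take values in $I:=[\min y_a,\max y_b]$. For a measurable $\kappa$ with $0\le\kappa\le\max_I\phi'$, let $G_\kappa$ denote the Dirichlet inverse of $-\Delta+\kappa$ as well as its Green function. The function $e_0:=G_01$ is comparable to the distance to $\partial\Omega$, and $c_*e_0\le G_\kappa1\le e_0$ with $c_*>0$ independent of $\kappa$.

Set $w_{u,\tau}:=N^{-1}G_{\phi'(y_u)}(\tau-y_u)$, which is $-1/N$ times the usual adjoint state. Then
$$F'(u,\tau)=N(u-w_{u,\tau}),\qquad F''(u,\tau)(v,v)=N\|v\|_2^2+\int_\Omega\big(1+Nw_{u,\tau}\phi''(y_u)\big)(G_{\phi'(y_u)}v)^2 . \tag{2.2}$$
The mapping $(u,\tau)\mapsto(y_u,w_{u,\tau})$ is continuous from $K\times L^\infty(\Omega)$ into $C^1(\bar\Omega)^2$, and $F'(\cdot,\tau)$ is Lipschitz on $K$. Every minimizing sequence has a subsequence that converges weakly to a solution. The convergence is strong, since the norms converge. Solutions are *stationary*, that is,
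$$u=P(w_{u,\tau}),\qquad P(t):=\max(a,\min(t,b)). \tag{2.3}$$
Let $C(u)$ be the cone of directions tangent to $K$ at $u$ and orthogonal to $F'(u,\tau)$. The *second order sufficient condition* of [6] is
$$\exists c>0;\quad F''(u,\tau)(v,v)\ge c\|v\|_2^2\quad\forall v\in C(u). \tag{2.4}$$

**Proposition 2.1** *(i) If $\phi$ is affine on $I$, then $(P_\tau)$ has exactly one solution. (ii) In all cases, $S(P_\tau)$ is bi-Lipschitz homeomorphic to a compact subset of some Euclidean space.*

**Proof.** (i) The state is an affine function of $u\in K$, so the cost is strictly convex.

(ii) The set $S(P_\tau)$ is compact. For two solutions, (2.3) and the state and adjoint equations give
$$\|u_1-u_2\|_2\le C\|y_{u_1}-y_{u_2}\|_2\le C'\|u_1-u_2\|_{H^{-1}}.$$
Hence the projection onto sufficiently many Dirichlet eigenfunctions is bi-Lipschitz on $S(P_\tau)$. ■

## 3 A translation invariant model and its perturbations

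Let $D_R:=\{x\in\mathbb R^n;\ |x|<R\}$, $D:=D_3$ and $\mathbb S:=\partial D_1$. We write $|\cdot|_j$ and $|\cdot|_{j,\alpha}$ for the norms of $C^j$ and $C^{j,\alpha}$, and fix $\alpha:=1/2$, $d:=2n+7$. Set
$$q(x):=\tfrac12(1-|x|^2),\qquad m:=\int q_+,\qquad J_*:=-\tfrac12\int q_+^2,\qquad \Theta(v):=\frac1m\int_D xv\,dx,$$
$$\mathcal J_\sigma(v):=\int_D\big(\tfrac12v^2-(q+\sigma)v\big)dx-\frac m2|\Theta(v)|^2 .$$
The *model problem* is to minimize $\mathcal J_\sigma$ over the nonnegative $v\in L^2(D)$ of integral $m$. For such a $v$ and $\theta=\Theta(v)$, we have $\int qv+\frac m2|\theta|^2=\int q(\cdot-\theta)v$. Therefore
$$\mathcal J_\sigma(v)\ge J_*+\tfrac12\|v-q_+(\cdot-\theta)\|^2_{L^2(\mathbb R^n)}-\int_D\sigma v. \tag{3.5}$$
Let $\theta_0\in(0,1)$. Let $\sigma_0\in C_c^\infty(D_4)$ vanish on $\bar D_{1+\theta_0/2}$ and be negative on the rest of $\bar D$. Both will be fixed after lemma 3.3. By (3.5), the model problem with $\sigma=\sigma_0$ has value $J_*$, and its solutions are the functions $q_+(\cdot-\theta)$, $|\theta|\le\theta_0/2$.

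**Lemma 3.1** *There exists $\varepsilon_1>0$ with the following property. Let $\gamma>0$ and $|\sigma-\sigma_0|_0+|\beta-1|_0+\gamma\le\varepsilon_1$. Then $|\Theta(v)|<\theta_0$ for every nonnegative $v\in L^2(D)$ such that*
$$\mathcal J_\sigma(v)+\frac1{2\gamma}\Big(\int_D\beta v-m\Big)^2\le J_*+\varepsilon_1\Big(1+\int_Dv^2\Big).$$

**Proof.** Otherwise take counterexamples with $\varepsilon_1\to0$. The terms of $\mathcal J_\sigma$ other than $\frac12\int v^2$ are bounded by $C(1+(\int v)^2)$, so the penalty absorbs them up to a constant. Thus $v$ is bounded in $L^2(D)$ and $\int v\to m$. A weak limit point solves the model problem for $\sigma_0$ and satisfies $|\Theta|\ge\theta_0$, which is impossible. ■

Given $(\theta,\sigma)$, consider the following system for $(p,\mu,\nu)\in C^{2,\alpha}(\bar D)\times\mathbb R\times\mathbb R^n$:
$$\begin{cases}p=q+\sigma+\mu\beta+(\theta+\nu)\cdot x+\mathcal N_1(v,\sigma),\qquad v:=p_+,\\[2pt] \int_D\beta v=m-\gamma\mu,\qquad \Theta(v)=\theta .\end{cases} \tag{3.6}$$
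Here $\beta\in C^\infty(\bar D)$, $\gamma\ge0$, and $\mathcal N=(\mathcal N_1,\mathcal N_2)$ takes values in $C^{2,\alpha}(\bar D)^2$. The component $\mathcal N_2$ is used later. In the *trivial case* $(\beta,\gamma,\mathcal N)=(1,0,0)$, this is the optimality system of the model problem with the additional constraint $\Theta(v)=\theta$.

**Definition 3.1** *Let $\Psi-\mathrm{id}$ and $\tilde v$ be supported in $\bar D_2$, and $\tilde\sigma$ in $\bar D_4$, with $|\Psi-\mathrm{id}|_{2,\alpha}$, $|\tilde v-q_+|_{0,\alpha}$ and $|\tilde\sigma|_{2,\alpha}$ less than $1/2$. Set*
$$\tilde{\mathcal N}(\Psi,\tilde v,\tilde\sigma):=\mathcal N(\tilde v\circ\Psi^{-1},\tilde\sigma\circ\Psi^{-1})\circ\Psi .$$
*We call $(\beta,\gamma,\mathcal N)$ a perturbation of size $\delta$ if $\tilde{\mathcal N}$ is $C^\infty$, each of its derivatives is bounded, and $|\beta-1|_{40d}+\gamma+|\tilde{\mathcal N}|_{40d}\le\delta$.*

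Let $\Lambda\ge1$ be a parameter. A mapping is *of class $[l]$*, $l\ge1$, if its $j$-th derivative is bounded by $C_j\Lambda^{(j-l)_+}$ for all $j$. For positive integers with $j_1+\dots+j_i=j$, we have
$$(i-l)_++(j_1-l)_++\dots+(j_i-l)_+\le(j-l)_+ .$$
By the Faà di Bruno formula, the class $[l]$ is therefore preserved by products and compositions. It is also preserved by implicit functions, if the inverse of the partial derivative is bounded. The new constant $C_j$ depends only on the old ones up to order $j$.

Write $x=(1+t)s$ with $s\in\mathbb S$. Fix a cutoff $\chi_1(t)$, equal to 1 for $|t|\le1/2$ and supported in $|t|<3/4$. For a small $\zeta\in C^{2,\alpha}(\mathbb S)$, set $\Psi_\zeta(x):=x+\chi_1(t)\zeta(s)s$.

**Lemma 3.2** *Let $\sigma\in C_c^\infty(D_4)$, let the perturbation have size $\delta$, and let $\hat\delta:=|\theta|+|\sigma|_d+\delta$ be small. Then (3.6) has a locally unique solution of the form $p=\tilde p\circ\Psi_\zeta^{-1}$ with $\tilde p=0$ on $\mathbb S$. Moreover:*

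*(i) $(\tilde p,\zeta,\mu,\nu)$ is a Lipschitz function of $(\theta,\sigma)\in\mathbb R^n\times C^3$. It is within $O(\delta)$ of its value in the trivial case, and*
$$|\tilde p-q|_{2,\alpha}+|\zeta|_{2,\alpha}+|\nabla_\theta\zeta-s|_{2,\alpha}=O(\hat\delta).$$

*(ii) If $\sigma$ is of class $[d]$, then $\nu(\theta)$ and $\zeta(s,\theta)$ are of class $[d-3]$. Apply to $\tilde p$, or to $\mathcal N_2(v,\sigma)\circ\Psi_\zeta$, any $j$ operators taken among $\partial_{\theta_i}$, $t\partial_t$ and the infinitesimal rotations. The result has norm at most $C_j\Lambda^{(j-d+3)_+}$ in $C^{2,\alpha}(\{|t|\le1/4\})$.*

**Proof.** (i) Put $\Psi=\Psi_\zeta$. If $\tilde p$ is close to $q$ and vanishes on $\mathbb S$, then $\tilde v:=\tilde p_+=1_{D_1}\tilde p\in C^{0,\alpha}$ depends linearly on $\tilde p$. System (3.6) becomes
$$\begin{cases}\tilde p=(q+\sigma+\mu\beta+(\theta+\nu)\cdot x)\circ\Psi+\tilde{\mathcal N}_1(\Psi,\tilde v,\sigma\circ\Psi),\\[2pt] \int(\beta\circ\Psi)\,\tilde v\det\Psi'=m-\gamma\mu,\qquad\int\Psi\,\tilde v\det\Psi'=m\theta .\end{cases} \tag{3.7}$$
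This is a smooth equation in Banach spaces, and the $j$-th derivative of $\Psi\mapsto\sigma\circ\Psi$ is bounded by $C_j|\sigma|_{j+3}$. For $\hat\delta=0$ it has the solution $(q,0,0,0)$.

Given variations $(\dot{\tilde p},\dot\zeta)$ at this point, set $\dot p:=\dot{\tilde p}+x\cdot\dot\Psi$. This is an isomorphism onto $C^{2,\alpha}(\bar D)$, because $\dot p=\dot\zeta$ on $\mathbb S$. The linearization of (3.7) is
$$(\dot p,\dot\mu,\dot\nu)\mapsto\Big(\dot p-\dot\mu-\dot\nu\cdot x,\ \int_{D_1}\dot p,\ \int_{D_1}x\dot p\Big),$$
which is invertible. The implicit function theorem gives (i). For the last estimate, note that in the trivial case with $\sigma=0$ we have $p=q(\cdot-\theta)$, so that $\zeta=\theta\cdot s+O(|\theta|^2)$.

(ii) Let $(O,\ell)\in SO(n)\times\mathbb R$ be close to $(\mathrm{Id},1)$, and set
$$\Phi(x):=x+\chi_1(t)\big((1+\ell t)Os-x\big).$$
Solve (3.7) again, now with $\Psi=\Phi\circ\Psi_\zeta$. The equation is of class $[d-3]$, and so is its solution as a function of $(\theta,O,\ell)$. By local uniqueness, this solution represents the same function $p$ as before. Hence the new $\zeta$ is $\ell^{-1}\zeta(Os,\theta)$. For $|t|\le1/4$, the new $\tilde p$ and $\mathcal N_2\circ\Psi$ are the old ones evaluated at $(1+\ell t)Os$. Differentiating with respect to $(\theta,O,\ell)$ gives (ii). ■

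### 3.1 Prescribing the reduced cost

Let $v_\theta$ be the function $p_+$ given by lemma 3.2. For $\eta$ supported in $D_2$, set
$$\mathcal A_\sigma\eta(\theta):=\int_D\big(v_\theta+\mathcal N_2(v_\theta,\sigma)\big)\eta\,dx .$$

**Lemma 3.3** *There exist $\theta_0>0$ and $\delta_1>0$ with the following property. Let $\delta\le\delta_1$, $|\sigma|_d\le\delta_1$, and let $\sigma$ be of class $[d]$. For each $R\in C^\infty(\bar D_{\theta_0})$ there is a smooth $\eta$, supported in $\{|t|\le1/5\}$, such that $\mathcal A_\sigma\eta=R$ on $\bar D_{\theta_0}$ and*
$$|\eta|_j\le C_j\sum_{i\le j+d}\Lambda^{j+d-i}|R|_i . \tag{3.8}$$
*Here $C_j$ depends only on the bounds of order at most $j+2d$ for $\sigma$, $\beta$ and $\tilde{\mathcal N}$.*

**Proof.** Step 1. Let $\chi_2(t)$ be a cutoff supported in $|t|<1/5$ and equal to 1 for $|t|\le1/10$. For $|\theta|\le2\theta_0$ and $\lambda>0$, set
$$h(s,\theta,\lambda):=-\lambda^2\int e^{i\lambda t}\big(1_{t<0}\,\tilde p+\mathcal N_2\circ\Psi_\zeta\big)\chi_2(t+\zeta)(1+t+\zeta)^{n-1}dt .$$
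We integrate twice by parts. Since $\tilde p=0$ at $t=0$, and the second derivatives are piecewise Hölder continuous, we obtain
$$h=-(1+\zeta)^{n-1}\partial_t\tilde p\,|_{t=0}+O((1+\lambda)^{-\alpha})=1+O\big(\theta_0+\delta_1+(1+\lambda)^{-\alpha}\big). \tag{3.9}$$
Under the integral, $\lambda\partial_\lambda$ acts as $-1-t\partial_t$. The same integrations by parts and lemma 3.2(ii) show that $h$ is of class $[d-3]$ in $(s,\theta,\log\lambda)$.

Let $\chi(\theta):=\chi_0(\theta/\theta_0)$, where $\chi_0\in C_c^\infty(D_2)$ equals 1 on $\bar D_1$. For a smooth $\psi$, define
$$\mathcal B\psi((1+t)s):=-\frac{\chi_2(t)}{(2\pi)^n}\int_0^\infty e^{i\lambda t}\lambda^{n+1}\Big(\int e^{-i\lambda\zeta(s,\theta')}(\chi\psi)(\theta')\,d\theta'\Big)d\lambda . \tag{3.10}$$
In polar coordinates,
$$\mathcal A_\sigma\mathcal B\psi(\theta)=(2\pi)^{-n}\int_{\mathbb S}\int_0^\infty\!\!\int e^{i\lambda(\zeta(s,\theta)-\zeta(s,\theta'))}h(s,\theta,\lambda)(\chi\psi)(\theta')\,d\theta'\,\lambda^{n-1}d\lambda\,ds .$$

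Step 2. Put $\xi:=\lambda\int_0^1\nabla_\theta\zeta(s,\theta'+t'(\theta-\theta'))\,dt'$, so that the phase is $(\theta-\theta')\cdot\xi$. By lemma 3.2, the mapping $\lambda s\mapsto\xi$ is a positively homogeneous diffeomorphism of $\mathbb R^n\setminus\{0\}$, with derivative $\mathrm{Id}+O(\theta_0+\delta_1)$. On the unit sphere, its inverse is of class $[d-4]$ jointly with $(\theta,\theta')$. We change variables, first with a cutoff at large $\lambda$, which is then removed. This gives $\chi\mathcal A_\sigma\mathcal B=\chi^2+\mathcal E$, where
$$\mathcal E\psi(\theta)=(2\pi)^{-n}\iint e^{i(\theta-\theta')\cdot\xi}\chi(\theta)\chi(\theta')\,\mathfrak e(\theta,\theta',\xi)\,\psi(\theta')\,d\theta'd\xi .$$
The function $\mathfrak e$ is of class $[d-5]=[2n+2]$ in $(\theta,\theta')$, uniformly in $\xi$. By (3.9), $|\mathfrak e|\le C(\theta_0+\delta_1+(1+|\xi|)^{-\alpha})$.

Consider any operator of this form whose total amplitude $\mathfrak a$ is supported in $\bar D_{2\theta_0}^2\times\mathbb R^n$. The Fourier transform of $\mathfrak a$ in $(\theta,\theta')$ expresses it as an integral of Fourier multipliers, composed on both sides with multiplications by exponentials. Its norm on $L^2(\mathbb R^n)$ is thus at most
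$$C\sum_{j\le2n+1}\theta_0^j\sup|\partial^j_{\theta,\theta'}\mathfrak a| . \tag{3.11}$$
Hence $\mathfrak e-\mathfrak e(0,0,\xi)$ contributes $O(\theta_0)$ to $\|\mathcal E\|$. The multiplier $\mathfrak e(0,0,\xi)$ is $O(\delta_1+\theta_0^{\alpha/2})$ for $|\xi|\ge\theta_0^{-1/2}$. On the remaining ball it is bounded, and there $\widehat{\chi\psi}$ has $L^2$ norm at most $C\theta_0^{n/4}\|\psi\|_2$. We may therefore fix $\theta_0$ and $\delta_1$ so that $\|\mathcal E\|\le1/2$.

Step 3. Extend $R$ to a compactly supported function $\hat R$, by an operator bounded in every $C^j$. Set $\psi:=(\mathrm{Id}+\mathcal E)^{-1}\hat R$. Commuting $\mathcal E$ with a derivative applies $\partial_\theta+\partial_{\theta'}$ to its amplitude. By (3.11), the commutators of order $j$ have norm at most $C_j\Lambda^j$. By induction, using difference quotients,
$$\|\psi\|_{H^j}\le C_j\sum_{i\le j}\Lambda^{j-i}|R|_i .$$
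Take $\eta:=\operatorname{Re}\mathcal B\psi$. Since $\mathcal A_\sigma$ is real, $\mathcal A_\sigma\eta=R$ on $\bar D_{\theta_0}$.

The inner integral in (3.10) is the Fourier transform in $t$ of
$$\int_{\{\zeta(s,\cdot)=t\}}\chi\psi\,|\nabla_\theta\zeta|^{-1}.$$
The hypersurfaces of integration are graphs of class $[d-3]$. So this function of $(s,t)$ has $C^j$ norm at most $C_j\sum_{i\le j}\Lambda^{j-i}|\psi|_i$. The integration in $\lambda$ costs $n+3$ derivatives and the Sobolev imbedding at most $n$ more. This proves (3.8). ■

We now fix this $\theta_0$, and choose $\sigma_0$ with $|\sigma_0|_d\le\delta_1/2$. A perturbation is called *variational* if there is a function $f(\theta,\sigma)$, the *reduced cost*, such that
$$\nabla_\theta f=m\nu,\qquad \partial_\sigma f\,\eta=-\mathcal A_\sigma\eta\quad\text{for }\eta\in C_c^\infty(D_2). \tag{3.12}$$
In the trivial case with $\sigma=\sigma_0$, set $f_0(\theta):=\mathcal J_{\sigma_0}(v_\theta)-J_*$. Differentiating and using (3.6), we find $\nabla f_0=m\nu$, so $f_0$ is smooth. The model problem is convex once $\Theta(v)$ is prescribed. By (3.5),
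$$f_0\ge0\ \text{ on }\bar D_{\theta_0},\qquad f_0=0\ \text{ on }\bar D_{\theta_0/2}. \tag{3.13}$$

**Proposition 3.1** *For each $\delta'\in(0,\delta_1/2]$ there exists $\delta>0$ with the following property. Let the perturbation be variational and of size $\delta$, and let $g\in C^\infty(\bar D_{\theta_0})$ satisfy $|g|_{40d}\le\delta$. Then there is $\sigma\in\sigma_0+C_c^\infty(D_2)$, with $|\sigma-\sigma_0|_d\le\delta'$, such that $f(\cdot,\sigma)-f_0-g$ is constant on $\bar D_{\theta_0}$. Each $|\sigma|_j$ is bounded in terms of finitely many derivatives of $g$, $\beta$ and $\tilde{\mathcal N}$.*

**Proof.** Let $\mathcal S_\Lambda$ be a smooth Fourier cutoff at frequency $\Lambda$, followed by multiplication by $\chi_1(t)$. For $\eta$ supported in $\{|t|\le1/5\}$,
$$|\mathcal S_\Lambda\eta|_j\le C_j\Lambda^j|\eta|_0,\qquad|\eta-\mathcal S_\Lambda\eta|_0\le C_j\Lambda^{-j}|\eta|_j .$$
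Set $\Lambda_{i+1}:=\Lambda_i^{3/2}$ and $R_i:=f(\cdot,\sigma_i)-f(0,\sigma_0)-f_0-g$. Solve $\mathcal A_{\sigma_i}\eta_i=R_i$ by lemma 3.3 with $\Lambda=\Lambda_i$, and put $\sigma_{i+1}:=\sigma_i+\mathcal S_{\Lambda_{i+1}}\eta_i$. We prove by induction that
$$|R_i|_0\le\Lambda_i^{-10d},\qquad|\sigma_i-\sigma_0|_j\le\delta'\Lambda_i^{(j-d)_+}\quad(j\le40d). \tag{3.14}$$

By (3.12) and lemma 3.2(ii), $|R_i|_j\le C_j\Lambda_i^j$. Interpolation between the orders $0$ and $10d$, together with (3.8), gives
$$|\eta_i|_0\le C\Lambda_i^d|R_i|_0^{9/10},\qquad|\eta_i|_j\le C_j\Lambda_i^{j+d}.$$
By (3.12) and lemma 3.2(i),
$$R_{i+1}=\mathcal A_{\sigma_i}(\eta_i-\mathcal S_{\Lambda_{i+1}}\eta_i)+O(|\sigma_{i+1}-\sigma_i|_3^2).$$
Therefore
$$|\sigma_{i+1}-\sigma_i|_j\le C_j\Lambda_{i+1}^j\Lambda_i^d|R_i|_0^{9/10}, \tag{3.15}$$
$$|R_{i+1}|_0\le C_j\Lambda_i^{d-j/2}+C\Lambda_i^{2d+9}|R_i|_0^{9/5}. \tag{3.16}$$
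The constants in (3.15) for every $j$, and in (3.16) for $j=34d$, involve only bounds of order at most $40d$.

As $d\ge11$, (3.16) with $j=34d$ gives $|R_{i+1}|_0\le C\Lambda_i^{-2}\Lambda_{i+1}^{-10d}$. The right side of (3.15) is at most $C_j\Lambda_{i+1}^{j-5d}$. So (3.14) propagates if $\Lambda_0$ is large. By lemma 3.2(i), $|R_0|_0=O(\delta)$, so (3.14) holds for $i=0$ if $\delta$ is small.

By (3.15), $\sigma_i$ is of class $[d]$ at every order, uniformly in $i$. Hence (3.16) holds for every $j$. It shows that if $|R_i|_0=O(\Lambda_i^{-l})$ with $l\ge10d$, then $|R_i|_0=O(\Lambda_i^{-l-1})$. Thus $|R_i|_0$ decays faster than any power of $\Lambda_i$. By (3.15), $\sigma_i$ converges in $C^\infty$, with the stated bounds, to the required $\sigma$. ■

**Remark.** The individual tools of this section are classical. Gaining regularity through artificial parameters is Angenent's device [3]. Formula (3.10) is a parametrix of the kind used by Beylkin [5], and the change of variables after it is Kuranishi's. The iteration is Moser's [10].

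## 4 Construction of the reference target

From now on, $\phi$ is not affine on $I$. The ranges of $y_a$ and $y_b$ are intervals containing 0, so their union is $I$. Hence $\phi''(y_a)$ or $\phi''(y_b)$ is nonzero at some point of $\Omega$. After a translation, and if necessary a change of the signs of $u$, $y$ and $\tau$, we may assume that
$$0\in\Omega,\qquad\phi_2:=\phi''(y_a(0))\ne0 .$$

We fix a radial step function $\mathfrak c$ on $\{1\le|\xi|<R_0\}$, nowhere zero and positive for $|\xi|\le2$, such that
$$\int_{|\xi|>2}\mathfrak c(\xi)|\xi-x|^{2-n}|\xi-x'|^{2-n}d\xi>0\quad(|x|,|x'|\le1),\qquad\int\mathfrak c(\xi)|\xi|^{2-2n}d\xi<0 . \tag{4.17}$$
To obtain it, put a negative constant on $\{1\le|\xi|<2\}$ and a positive one on $\{2\le|\xi|<3\}$, so that $\int\mathfrak c|\xi|^{4-2n}>0>\int\mathfrak c|\xi|^{2-2n}$. This is possible because the ratio of the two weights increases with $|\xi|$. Then dilate by a large factor, and fill the gap down to $|\xi|=1$ with a small positive constant.

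Let $B_\rho:=\{|\omega|<\rho\}$. Set $\ell_\rho:=\rho^{2-n}$ if $n\ge3$, $\ell_\rho:=|\log\rho|$ if $n=2$, and $h_\rho:=(\rho^n\ell_\rho)^{-1}|\log\rho|^{-1/2}$. Define
$$w_0:=\begin{cases}0&\text{in }B_\rho,\\ h_\rho\,\phi_2^{-1}\,\mathfrak c(\omega/\rho)&\text{in }B_{R_0\rho}\setminus B_\rho,\\ -e_0&\text{elsewhere.}\end{cases}$$
Let $u_0$ equal $b$ where $w_0>0$ and $a$ elsewhere. Its state is denoted by $y^0$.

**Lemma 4.1** *There exists $\varepsilon_0>0$ such that the following holds for all small $\rho$.*

*(i) Let $|\psi|\le\max_I|\phi''|$ in $\Omega$ and $|\psi-\phi_2|\le\varepsilon_0$ in $B_{R_0\rho}$. Then, with $c>0$ independent of $\psi$ and $\kappa$,*
$$\int_\Omega w_0\psi\,(G_\kappa v)^2\ge c\int_{\Omega\setminus B_\rho}(G_\kappa v)^2\quad\text{for all nonnegative }v\in L^2(B_\rho).$$

*(ii) For $\kappa=\phi'(y^0)$, the kernel $k(\omega,\omega'):=\int_\Omega w_0\phi''(y^0)G_\kappa(\cdot,\omega)G_\kappa(\cdot,\omega')$ is smooth on $B_\rho\times B_\rho$. Moreover $k(0,0)>0$, and $\partial_\omega\partial_{\omega'}k(0,0)$ is negative definite.*

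**Proof.** We have $G_\kappa=G_0-G_\kappa\kappa G_0$ and $0\le G_\kappa\le G_0$. Hence, as $\rho\to0$,
$$G_\kappa(\rho\xi,\rho x)=\ell_\rho\big(c_n|\xi-x|^{2-n}+o(1)\big),\qquad\nabla_2G_\kappa(\rho\xi,0)=\rho^{1-n}\big(c_n'\xi|\xi|^{-n}+o(1)\big).$$
Here $c_n,c'_n>0$, and the expansions are uniform in $\kappa$ and for $|x|\le1\le|\xi|\le R_0$, $|\xi-x|\ge1$. Also $|\nabla_2G_\kappa(\omega,0)|\le C|\omega|^{1-n}$.

(i) Let $\omega,\omega'\in B_\rho$. By (4.17), if $\varepsilon_0$ is small, the integral of $w_0\psi G_\kappa(\cdot,\omega)G_\kappa(\cdot,\omega')$ over $B_{R_0\rho}\setminus B_{2\rho}$ is at least a positive multiple of $\ell_\rho|\log\rho|^{-1/2}$. The integral outside $B_{R_0\rho}$ is of smaller order: it is $O(1)$, $O(|\log\rho|)$ or $O(\rho^{4-n})$ for $n\le3$, $n=4$ or $n\ge5$ respectively.

Thus $\Omega\setminus B_{2\rho}$ contributes at least $c\|v\|_1^2$, and $\|v\|_1^2$ controls $\int_{\Omega\setminus B_{2\rho}}(G_\kappa v)^2$. On $B_{2\rho}\setminus B_\rho$, the function $w_0\psi$ has a positive lower bound.

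(ii) Smoothness follows from interior regularity. Since $y^0\to y_a$ uniformly as $\rho\to0$, the above computation gives $k(0,0)>0$. Likewise,
$$\partial_\omega\partial_{\omega'}k(0,0)=h_\rho\rho^{2-n}\Big(\frac{c_n'^2}n\int\mathfrak c|\xi|^{2-2n}d\xi\ \mathrm{Id}+o(1)\Big)+O(\rho^{2-n}|\log\rho|).$$
We conclude by (4.17), since $h_\rho/|\log\rho|\to\infty$. ■

By (ii), the symmetric matrix $Q:=(k^{-1}\nabla_\omega k\otimes\nabla_{\omega'}k-\partial_\omega\partial_{\omega'}k)(0,0)$ is positive definite. Given a large number $M$, define $r$ and the variable $x$ by
$$mMr^{n+2}(\det Q)^{1/n}=1,\qquad\omega=r(\det Q)^{1/(2n)}Q^{-1/2}x . \tag{4.18}$$
Then $d\omega=r^ndx$. We identify the balls $D_R$ of section 3 with small ellipsoids in $B_\rho$.

Let $E$ be the union of the open $M^{-2}$-neighborhoods of the spheres where $w_0$ jumps, and of the strip $\{e_0<C_1/M\}$, where $C_1:=2(|a|+|b|+1)/c_*$. The trace and Poincaré inequalities give the first estimate below, and the second follows by duality:
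$$\|z\|_{L^2(E)}\le CM^{-1}\|z\|_{H^1_0},\qquad\|G_\kappa(1_Ev)\|_{H^1_0}\le CM^{-1}\|v\|_2 . \tag{4.19}$$

Choose a smooth $\iota\ge0$ that vanishes exactly on $\bar D_2$ and tends to 0 in $C^\infty(\bar\Omega)$ as $M\to\infty$. Take the function equal to $a-\iota$ in $B_\rho$ and to $Mw_0$ elsewhere, and smooth it inside the spherical layers of $E$. We obtain $w_1\in C^\infty(\bar\Omega)$ with $|w_1|\le CMh_\rho$, where $C$ is independent of $\rho$. By Sard's theorem in the layers and Hopf's lemma in the strip, we can arrange that $a$ and $b$ are regular values of $w_1$ in $\Omega\setminus\bar D_2$. Their preimage there is a compact subset of $E$.

A small correction is needed to make the target smooth. Let $\chi_3\in C_c^\infty(E)$ equal 1 near this preimage, and let $\mathcal M$ be a mollifier. Set $\mathcal Q(w):=\phi'(y)w+y/N$, with $y=y_{P(w)}$. If the mollifier is narrow, the contraction principle in $C(\bar\Omega)$ gives a solution of
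$$\bar w=w_1-\chi_3(\mathrm{Id}-\mathcal M)G_0\mathcal Q(\bar w),$$
as close to $w_1$ in $C^1(\bar\Omega)$ as we wish. Define
$$\bar u:=P(\bar w),\qquad\bar y:=y_{\bar u},\qquad L:=-\Delta+\phi'(\bar y),\qquad\bar\tau:=\bar y+NL\bar w .$$
Then $\bar w=w_{\bar u,\bar\tau}$, so $\bar u$ is stationary. Outside $E$ it equals $u_0$.

We have $\bar y\in C^{2,\alpha}\cap W^{3,s}$ for all finite $s$, and $\bar w\in C^{4,\alpha}$. The set $\Gamma:=\{\omega\in\Omega\setminus\bar D_2;\ \bar w(\omega)\in\{a,b\}\}$ is a compact hypersurface in $E$, on which $\nabla\bar w\neq0$. Away from $\Gamma$, the control $\bar u$ is locally constant or equal to $\bar w$, so $\bar y$ and $\bar w$ are smooth there by bootstrapping. Near $\Gamma$, $\bar\tau=N(-\Delta w_1+\mathcal M\mathcal Q(\bar w))$. Hence $\bar\tau\in C^\infty(\bar\Omega)$.

**Proposition 4.1** *If $\rho$ is small enough, then for all large $M$ we have $S(P_{\bar\tau})=\{\bar u\}$, and $\bar u$ satisfies (2.4).*

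**Proof.** Step 1. Write $\bar w=-Me_0+\hat w$. Up to a term bounded by 1, $\hat w$ is supported in $B_{2R_0\rho}$ and bounded by $CMh_\rho$. For any $u\in K$ and $\kappa=\phi'(y_u)$,
$$w_{u,\bar\tau}=\hat w-MG_\kappa Le_0+G_\kappa\big((\phi'(\bar y)-\kappa)\hat w+(\bar y-y_u)/N\big).$$
Now $1\le Le_0\le C$ and $h_\rho G_01_{B_{2R_0\rho}}\le C|\log\rho|^{-1/2}e_0$. For small $\rho$ and large $M$, it follows that
$$\tfrac12c_*Me_0\le\hat w-w_{u,\bar\tau}\le CMe_0,$$
with $C$ independent of $\rho$. Since $h_\rho$ is large, the choice of $C_1$ gives $P(w_{u,\bar\tau})=\bar u$ outside $B_\rho\cup E$. So every solution coincides with $\bar u$ there.

Step 2. Let $v=v_1+v_2$, where $v_1\ge0$ is supported in $B_\rho\setminus E$ and $v_2$ in $E$. Set $z_i:=G_\kappa v_i$ and $z:=z_1+z_2$, and let $\psi$ be as in lemma 4.1. That lemma, Young's inequality and (4.19) give
$$M\int_\Omega w_0\psi z^2\ge-CM\|z_2\|_2^2\ge-CM^{-1}\|v\|_2^2 .$$
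Moreover $|\bar w-Mw_0|\le(|a|+1)1_{B_\rho}+CM1_E$, and $\int_{B_\rho}z^2\le C'\rho\|v\|_2^2$ with $C'$ independent of $\rho$. Using (4.19) again, for small $\rho$ and large $M$ we get
$$\int_\Omega\bar w\psi\,(G_\kappa v)^2\ge-\tfrac12\|v\|_2^2 . \tag{4.20}$$
Critical directions vanish outside $D_2\cup E$ and are nonnegative on $D_2$. So (2.4) follows from (2.2) and (4.20).

Step 3. Let $u=\bar u+v$ be a solution, and $z:=y_u-\bar y$. Then $z=G_\kappa v$ for some $\kappa$, and $Lz=v-\frac12\psi z^2$, where $\psi$ is an average of $\phi''$ between $\bar y$ and $y_u$. Both controls equal $a$ outside $B_{R_0\rho}\cup E$. Both states are thus uniformly close to $y_a$, and $\psi$ is as in lemma 4.1. Since $\bar y-\bar\tau=-NL\bar w$,
$$F(u,\bar\tau)-F(\bar u,\bar\tau)=N\int_\Omega(\bar u-\bar w)v+\frac N2\|v\|_2^2+\frac12\|z\|_2^2+\frac N2\int_\Omega\bar w\psi z^2 .$$
The first term is nonnegative. By step 1 and (4.20), the sum is at least $\frac N4\|v\|_2^2$. Therefore $v=0$. ■

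We fix such a $\rho$. Set
$$G:=L^{-1},\qquad\bar c:=N^{-1}+\bar w\phi''(\bar y),\qquad\bar c_0:=N^{-1}+(a-\iota)\phi''(\bar y),$$
and $T:=G\bar cG$, $T_0:=G\bar c_0G$. Thus $F''(\bar u,\bar\tau)=N(\mathrm{Id}+T)$.

**Lemma 4.2** *As $M\to\infty$, there exist $\beta\to1$ in $C^\infty(\bar D)$ and positive $\gamma\to0$ such that:*

*(i) in the variable $x$, the kernel of $T-T_0$ is $\gamma^{-1}\beta(x)\beta(x')-x\cdot x'/m+o(1)$ in $C^\infty(\bar D\times\bar D)$;*

*(ii) $\|1_ET1_E\|=O(1/M)$ on $L^2(\Omega)$, and $T1_E$ is uniformly bounded from $L^2(\Omega)$ into each $C^j(\bar B_{\rho/4})$;*

*(iii) uniformly for $v$ supported in $D\cup E$,*
$$r^{-n}\int_\Omega v\,Tv\,d\omega=\frac1\gamma\Big(\int_D\beta v\,dx\Big)^2-m|\Theta(v)|^2+o(1)\int v^2dx . \tag{4.21}$$

**Proof.** (i) The function $(\bar c-\bar c_0)/M$ vanishes in $B_{\rho/2}$ and converges boundedly a.e. to $w_0\phi''(y^0)$. Also $\bar y\to y^0$ uniformly and in $C^\infty_{loc}(B_\rho)$. Hence $T-T_0$ has a kernel $Mk_M$, with $k_M\to k$ in $C^\infty$ near $(0,0)$.

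Take $\beta:=k_M(\cdot,0)/k_M(0,0)$ and $\gamma:=(Mr^nk_M(0,0))^{-1}=O(r^2)$. The kernel $k_M-k_M(0,0)\beta\otimes\beta$ vanishes when either argument is 0, and its mixed derivative at the origin tends to $-Q$. Taylor's formula and (4.18) give (i).

(ii) We have $|\bar c|\le CM$, so the first bound follows from (4.19). If $\|v\|_2\le1$, then $\bar cG(1_Ev)$ is bounded in $L^2(\Omega)$. By interior regularity it is also bounded in $C^j_{loc}(B_{\rho/2})$. Applying $G$ gives the second bound.

(iii) Combine (i) and (ii) with the estimates $\|1_Dv\|_1\le Cr^{n/2}\|v\|_2$ and $\|G(1_Dv)\|_2^2\le Cr\|v\|_2^2$. ■

## 5 Solutions of the perturbed problems

Let $\sigma_*\in C_c^\infty(D_4)$ equal $q+m\beta/\gamma$ on $D$. We consider the targets
$$\tau=\bar\tau+\varepsilon NL(\sigma_*+\sigma). \tag{5.22}$$
We first solve the optimality system outside $D$, the control in $D$ being given. For $v$ supported in $\bar D_2$ and $\sigma$ in $\bar D_4$, we look for $y$ and $w$, vanishing on $\partial\Omega$, such that
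$$\begin{cases}-\Delta y+\phi(y)=u,\qquad N(-\Delta w+\phi'(y)w)=\tau-y,\\ u=a+\varepsilon v\ \text{ in }D,\qquad u=P(w)\ \text{ in }\Omega\setminus D .\end{cases} \tag{5.23}$$
Write $y=\bar y+\varepsilon z$ and $w=\bar w+\varepsilon(\sigma_*+\sigma+\varpi)$. On $\bar D$, set
$$\mathcal N_1(v,\sigma):=\varpi+\frac\beta\gamma\int_D\beta v\,dx-\Theta(v)\cdot x,\qquad\mathcal N_2(v,\sigma):=Lz-v . \tag{5.24}$$

**Lemma 5.1** *Let $\delta>0$. If $M$ is large, and then $\varepsilon>0$ is small, (5.23) has a solution for which $(\beta,\gamma,\mathcal N)$ is a perturbation of size $\delta$. For fixed $M$, each derivative of $\tilde{\mathcal N}$ is bounded independently of $\varepsilon$.*

**Proof.** Step 1. Fix $M$. Choose a bounded linear mapping $\xi\mapsto X_\xi$, from $C^{2,\alpha}(\Gamma)$ to the $C^{2,\alpha}$ vector fields supported in a fixed compact subset of $E$, such that $X_\xi\cdot\nabla\bar w=\xi$ on $\Gamma$. Put $\Xi:=\mathrm{id}+\varepsilon X_\xi$. Given $(\Psi,\tilde v,\tilde\sigma)$ as in definition 3.1, we seek
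$$y\circ\Xi=\bar y+\varepsilon Z\circ\Psi^{-1},\qquad w\circ\Xi=\bar w+\varepsilon(\sigma_*+\sigma+\Pi\circ\Psi^{-1}).$$
The unknowns are $\xi$ and $Z,\Pi\in C^{2,\alpha}(\bar\Omega)$, with $Z=\Pi=0$ on $\partial\Omega$ and $\Pi=0$ on $\Gamma$.

Let $\mathcal F:=\{a<\bar w<b\}\subset E$. Since $\nabla\bar w\ne0$ on $\Gamma\cup\partial\Omega$, for bounded unknowns and small $\varepsilon$ we have
$$P(w\circ\Xi)=\bar u+\varepsilon1_{\mathcal F}\Pi\quad\text{outside }D.$$
The mapping $\Pi\mapsto1_{\mathcal F}\Pi$ is linear and bounded into $C^{0,\alpha}$.

Compose the two equations (5.23) with $\Xi\circ\Psi$. Their residual in $C^{0,\alpha}(\bar\Omega)^2$ is a smooth function of all the variables, with derivatives bounded on bounded sets when $\varepsilon$ is small. Indeed, near $\bar D_2$ we have $\Xi=\mathrm{id}$, and $\bar y$ and $\bar w$ are smooth. Elsewhere $\Psi=\mathrm{id}$, and the only given function composed with $\Xi$ is the smooth function $\bar\tau$.

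The residual vanishes for $\varepsilon=0$, so we divide it by $\varepsilon$. The quotient is smooth, and is affine in $(Z,\Pi,\xi)$ at $\varepsilon=0$. Its linear part is conjugate, by composition with $\Psi$, to the one for $\Psi=\mathrm{id}$. In terms of $z:=Z-X_\xi\cdot\nabla\bar y$ and $\varpi:=\Pi-X_\xi\cdot\nabla\bar w$, the latter is
$$\big(Lz-1_{\mathcal F}\varpi,\ N(L\varpi+\bar cz)\big).$$

We check that this operator is invertible. Let $(g_1,g_2)\in(C^{0,\alpha})^2$ be a right-hand side. By lemma 4.2(ii), $\mathrm{Id}+1_{\mathcal F}T1_{\mathcal F}$ is invertible. So there is a unique solution $(z,\varpi)$. By bootstrapping, $z\in W^{2,s}$ for all finite $s$ and $\varpi\in C^{2,\alpha}$. This determines $\xi=-\varpi|_\Gamma$ and $\Pi\in C^{2,\alpha}$. Finally,
$$LZ=g_1+1_{\mathcal F}\Pi-2DX_\xi:D^2\bar y-\Delta X_\xi\cdot\nabla\bar y\in C^{0,\alpha},$$
so that $Z\in C^{2,\alpha}$.

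The implicit function theorem now gives, for small $\varepsilon$, a solution that is smooth in $(\varepsilon,\Psi,\tilde v,\tilde\sigma)$ and has bounded derivatives. It is unique in a large fixed ball, so $(y,w)$ depends only on $(\varepsilon,v,\sigma)$. On $D$,
$$\mathcal N_2=-\varepsilon z^2\int_0^1(1-t)\phi''(\bar y+t\varepsilon z)\,dt .$$
Hence $\tilde{\mathcal N}$ is smooth, and each of its derivatives is within $O(\varepsilon)$ of its value at $\varepsilon=0$.

Step 2. It remains to show that for $\varepsilon=0$, $|\tilde{\mathcal N}|_{40d}\to0$ as $M\to\infty$. In this case $\mathcal N_2=0$ and
$$\varpi=-Tv+T1_{\mathcal F}(\mathrm{Id}+1_{\mathcal F}T1_{\mathcal F})^{-1}1_{\mathcal F}Tv .$$
By lemma 4.2(ii), the last operator has, in the variable $x$, a kernel that is $O(r^n)$ in every $C^j(\bar D\times\bar D)$. By lemma 4.2(i), $\mathcal N_1+T_0$ is therefore an integral operator whose kernel $\mathfrak k$ tends to 0 in $C^\infty$. Its contribution to $\tilde{\mathcal N}_1$ is
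$$\int\mathfrak k(\Psi(x),\Psi(x'))\,\tilde v(x')\det\Psi'(x')\,dx',$$
which tends to 0 with all its derivatives.

To treat $T_0$, we use Hölder norms over all of $\Omega$, taken in the variable $x$. By the maximum principle and local Schauder estimates, $G:C^{0,\alpha}\to C^{2,\alpha}$ has norm $O(1)$. On functions supported in $\bar D_2$, its norm is $O(r^2|\log r|)$. The same bounds hold for $G_\Psi=L_\Psi^{-1}$, where the subscript denotes conjugation by $\Psi$.

The derivatives of $L_\Psi$ with respect to $\Psi$ have norm $O(r^{-2})$, and their values are supported in $\bar D_2$. So each differentiation of $G_\Psi$ costs at most a factor $C|\log r|$. The $j$-th derivative of $G_\Psi(\bar c_0\circ\Psi)G_\Psi\tilde v$ is thus $O(r^2|\log r|^{j+1})$, which tends to 0. ■

We can now prove the main result.

**Theorem 5.1** *Under the assumptions of section 2, suppose that $\phi$ is not affine on $I$. Then there is a target $\bar\tau\in C^\infty(\bar\Omega)$ such that $(P_{\bar\tau})$ has a unique solution, this solution satisfies (2.4), and the following holds.*

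*Let $g\in C^\infty(\mathbb R^n)$. Every neighborhood of $\bar\tau$ in $C^\infty(\bar\Omega)$ contains a target $\tau$ for which there exist a continuous affine mapping $\Theta_\tau:L^2(\Omega)\to\mathbb R^n$ and constants $c_0\in\mathbb R$, $c_1>0$ such that:*

*(i) For $|\theta|\le1$,*
$$\min\{F(u,\tau);\ u\in K,\ \Theta_\tau(u)=\theta\}=c_0+c_1g(\theta).$$
*The minimum is attained at a unique control $u_\theta$, which is a Lipschitz function of $\theta$. This control is stationary for $(P_\tau)$ if and only if $\nabla g(\theta)=0$.*

*(ii) If $g\ge0$ and $g^{-1}(0)$ is a nonempty subset of the closed unit ball, then $S(P_\tau)=\{u_\theta;\ g(\theta)=0\}$.*

**Proof.** Let $\delta':=\min(\delta_1/2,\ \varepsilon_1/(2+2m))$, and let $\delta$ be given by proposition 3.1. We take $M$ large, independently of $g$, and then $\varepsilon$ small, so that proposition 4.1 and lemma 5.1 apply. Until the end of the proof, $\theta$ ranges over $\bar D_{\theta_0}$.

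Step 1: the perturbation is variational. Let $(p,\mu,\nu)$ solve (3.6), and let $(u_\theta,y,w)$ solve (5.23) with $v=p_+$. Substituting (5.24) in (3.6), we get
$$p=\varepsilon^{-1}(w-\bar w)+\nu\cdot x\quad\text{in }D.$$
Now $\bar w=a$ on $D_2$, while $\bar w\le a$ and $p<0$ on $D\setminus D_2$. For small $\varepsilon$, it follows that
$$u_\theta=P(w_{u_\theta,\tau}+\varepsilon1_D\,\nu\cdot x). \tag{5.25}$$
Equivalently, $u_\theta$ minimizes over $K$ the linear form $F'(u_\theta,\tau)-N\varepsilon1_D\,\nu\cdot x$. Since $a<u_\theta<b$ on an open subset of $D$, the control $u_\theta$ is stationary if and only if $\nu=0$.

Define
$$f(\theta,\sigma):=\frac{F(u_\theta,\tau)-F(\bar u,\tau)}{N\varepsilon^2r^n}=\frac{F(u_\theta,\bar\tau)-F(\bar u,\bar\tau)}{N\varepsilon^2r^n}-\int(\sigma_*+\sigma)Lz\,dx .$$
Along a segment in $(\theta,\sigma)$, the control $u_\theta$ is Lipschitz with values in $L^2(\Omega)$, hence differentiable a.e. By the minimality just noted, its derivative is annihilated by the above linear form. So the variation of the control contributes $m\nu\cdot\dot\theta$ to the derivative of $f$. The explicit variation of $\sigma$ contributes $-\int\dot\sigma Lz\,dx$. This is (3.12).

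We apply proposition 3.1 to the function $c\,g(2\theta/\theta_0)$, with $c>0$ small and independent of $\varepsilon$. We obtain $\sigma$ such that
$$f(\theta,\sigma)=\text{const}+f_0(\theta)+c\,g(2\theta/\theta_0),\qquad|\theta|\le\theta_0 . \tag{5.26}$$
Each $|\sigma|_j$ is bounded independently of $\varepsilon$. Hence the target (5.22) tends to $\bar\tau$ in $C^\infty(\bar\Omega)$ as $\varepsilon\to0$.

Step 2: localization. By continuity, there is $\varepsilon_2>0$ such that the following two properties hold for small $\varepsilon$ and all $u\in K$ with $\|u-\bar u\|_2<\varepsilon_2$:

(a) outside $D\cup E$, $w_{u,\tau}$ stays at a uniformly positive distance from $[a,b]$, on the same side as $\bar w$;

(b) $\|F''(u,\tau)-F''(\bar u,\bar\tau)\|\le1/M$ on $L^2(\Omega)$.

Let $\mathcal U$ be the convex set of those $u$ that in addition equal $\bar u$ outside $D\cup E$. Call *fiber* of $\theta$ the set of $u\in K$ with $\Theta((u-\bar u)/\varepsilon)=\theta$. Since $u_\theta-\bar u=O(\varepsilon)$, (a) and (5.25) show that $u_\theta\in\mathcal U$.

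By (4.21) and (b), $F(\cdot,\tau)$ is strongly convex, with modulus $N/2$, on the intersection of $\mathcal U$ with any fiber. By (5.25), $u_\theta$ is its only minimizer there.

Now let $u$ minimize $F(\cdot,\tau)$, either over $K$ or over the whole fiber of some $\theta\in\bar D_{\theta_0}$. As $\varepsilon\to0$, such controls form a minimizing family for $(P_{\bar\tau})$. By proposition 4.1 they converge to $\bar u$, uniformly in $\theta$. They satisfy (2.3) outside $D$, so by (a) they belong to $\mathcal U$. In particular, $u_\theta$ is the unique minimizer over its fiber.

Step 3: global solutions. Let $\bar u+\varepsilon v\in\mathcal U$. We have $F'(\bar u,\tau)=N(\bar u-\bar w-\varepsilon(\sigma_*+\sigma))$. Taylor's formula, (b) and (4.21) give
$$\begin{aligned}\frac{F(\bar u+\varepsilon v,\tau)-F(\bar u,\tau)}{N\varepsilon^2r^n}+\frac{m^2}{2\gamma}={}&\mathcal J_\sigma(v)+\frac1{2\gamma}\Big(\int_D\beta v\,dx-m\Big)^2+\frac12\int_Ev^2dx\\&+\frac1\varepsilon\int(\bar u-\bar w)v\,dx+o(1)\int v^2dx,\end{aligned}$$
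where $o(1)\to0$ as $M\to\infty$. The term in $1/\varepsilon$ is nonnegative. For $v=mq_+/\int\beta q_+$ it vanishes, as does the penalty, and the right side is at most $J_*+m\delta'+o(1)$.

For large $M$, lemma 3.1 therefore applies to every global solution $\bar u+\varepsilon v$, and gives $|\Theta(v)|<\theta_0$. By step 2, $S(P_\tau)$ consists of the controls $u_\theta$ for which $\theta$ minimizes $f(\cdot,\sigma)$ over $\bar D_{\theta_0}$.

Finally set $\Theta_\tau(u):=2\Theta(u-\bar u)/(\varepsilon\theta_0)$, and relabel $u_\theta$ accordingly. Assertions (i) and (ii) follow from (5.26), (3.12) and (3.13). ■

**Corollary 5.1** *Under the assumptions of theorem 5.1, let $X$ be a nonempty compact subset of $\mathbb R^n$. There are smooth targets $\tau$, arbitrarily close to $\bar\tau$, such that $S(P_\tau)$ is bi-Lipschitz homeomorphic to $X$.*

**Proof.** Rescale $X$ into the unit ball, and take a smooth $g\ge0$ whose zero set is $X$. The Lipschitz mapping $\theta\mapsto u_\theta$ has the Lipschitz left inverse $\Theta_\tau$. ■

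**Remark.** Fix $N$, $a$, $b$ and $\phi(y)=y^3$, and let $\Omega$ run through the unit balls of dimension $n\ge2$. By proposition 2.1 and corollary 5.1, the solution sets obtained for smooth targets are, up to bi-Lipschitz homeomorphism, exactly the nonempty compact subsets of Euclidean spaces.

The stability result of [6, Theorem 3.1] places $S(P_\tau)$ within $O(\|\tau-\bar\tau\|_2)$ of $\bar u$. Thus (2.4) controls the size of the set of perturbed solutions, while allowing every compact shape in $\mathbb R^n$.

We do not claim that $n$ is the largest number of variables that can be realized in a given domain. The proof does not cover $n=1$, infinite bounds, or analytic targets.

## 6 Consequences for descent methods

The *Kurdyka–Łojasiewicz inequality* at a solution $u_*$ asks for a concave increasing function $\varphi$, of class $C^1$ away from 0, such that
$$\varphi'\big(F(u,\tau)-F(u_*,\tau)\big)\,\operatorname{dist}\big(0,F'(u,\tau)+N_K(u)\big)\ge1$$
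for all $u\in K$ near $u_*$ with $F(u,\tau)>F(u_*,\tau)$. Here $N_K$ is the normal cone. Inequalities of this type hold for large classes of analytic functionals [15], and are the usual way to prove convergence of descent methods without second order conditions [1, 4].

Let $\mathcal L$ be a Lipschitz constant of $F'(\cdot,\tau)$ on $K$. The *projected gradient method* is
$$u^{j+1}=P\big(u^j-tF'(u^j,\tau)\big),\qquad0<t\le1/\mathcal L. \tag{6.27}$$

**Theorem 6.1** *Under the assumptions of theorem 5.1:*

*(i) There is a smooth target for which the Kurdyka–Łojasiewicz inequality fails at the unique global solution.*

*(ii) There is a smooth target such that, for each step $t$ in (6.27), the iterates do not converge, even weakly, for a nonempty open subset of $K$ of starting points.*

**Proof.** (i) Take $g(\theta)=e^{-1/|\theta|}(2+\sin|\theta|^{-2})$, with $g(0)=0$. The solution is unique, and it is a limit of stationary points of larger cost.

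(ii) Let $\mathcal C$ be the circle of radius $1/2$ about the origin in the $(\theta_1,\theta_2)$ plane. Let $\vartheta$ be the polar angle in this plane, and $\varsigma:=1/\operatorname{dist}(\theta,\mathcal C)$. Take a smooth $g\ge0$ with zero set $\mathcal C$ such that, near $\mathcal C$,
$$g=e^{-\varsigma}\big(1+100\sin^2(\varsigma-\vartheta)\big).$$
Since $(\partial_\varsigma+\partial_\vartheta)g=-g$, all critical points of $g$ near $\mathcal C$ lie on $\mathcal C$.

Set $\theta^j:=\Theta_\tau(u^j)$, $F^j:=F(u^j,\tau)-c_0\ge0$ and $g^j:=c_1g(\theta^j)$. Start from $u^0=u_{\theta^0}$, with $\theta^0\notin\mathcal C$ close to $\mathcal C$. The projection in (6.27) yields, for all $u\in K$,
$$\|u^{j+1}-u^j\|_2^2\le2t(F^j-F^{j+1}),$$
$$\langle F'(u^{j+1},\tau),u^{j+1}-u\rangle\le C\|u^{j+1}-u^j\|_2\|u^{j+1}-u\|_2 .$$
As $F^j\le F^0$ is small, all iterates stay close to $S(P_\tau)$. By property (a) above, they remain in $\mathcal U$. Take $u=u_{\theta^{j+1}}$ and use the strong convexity on the fiber. This gives
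$$\tfrac N4\|u^{j+1}-u_{\theta^{j+1}}\|_2^2\le F^{j+1}-g^{j+1}\le C_2(F^j-F^{j+1}). \tag{6.28}$$

We claim that $F^j<2g^j$ for all $j$. This holds for $j=0$. If it holds for $j$, then $|\theta^{j+1}-\theta^j|\le Ce^{-\varsigma^j/2}$. The increments of $\varsigma$ and $\vartheta$ are then $O(e^{-\varsigma^j/4})$. Hence $g^{j+1}/g^j$ is as close to 1 as we wish, provided $\theta^0$ is close enough to $\mathcal C$. By (6.28),
$$F^{j+1}\le\frac{g^{j+1}+2C_2g^j}{1+C_2}<2g^{j+1},$$
which proves the claim.

Suppose that $u^j$ converges weakly. Then $\theta^j\to\theta^*$, and by (6.28) $u^j\to u_{\theta^*}$ strongly. The limit is stationary, so $\theta^*\in\mathcal C$. Thus $\vartheta^j$ converges, while $\varsigma^j\to\infty$ with increments tending to 0. We can therefore find $i<j$ such that
$$\sin^2(\varsigma^i-\vartheta^i)\le\tfrac1{100},\qquad\sin^2(\varsigma^j-\vartheta^j)\ge\tfrac12,\qquad\varsigma^j\le\varsigma^i+2 .$$
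The inequalities $g^j\le F^j\le F^i<2g^i$ then give $51e^{-2}<4$, which is false.

Finally, let the starting point in $K$ be close to $u_{\theta^0}$. Its iterates still stay close to $S(P_\tau)$. By (a), they enter $\mathcal U$ after a fixed number of steps. By continuity, $F^j<2g^j$ holds at that step, and the same argument applies. ■

**Remark.** The spiral is a variant of classical finite dimensional examples [1, 11]. Theorem 5.1 places it inside a standard control problem whose nonlinearity is given, and may be a polynomial.

## References

[1] P.-A. ABSIL, R. MAHONY AND B. ANDREWS, *Convergence of the iterates of descent methods for analytic cost functions*. SIAM J. Optimization 16 (2005), pp. 531–547.

[2] A. AHMAD ALI, K. DECKELNICK AND M. HINZE, *Global minima for semilinear optimal control problems*. Computational Optimization and Applications 65 (2016), pp. 261–288.

[3] S.B. ANGENENT, *Nonlinear analytic semiflows*. Proc. Royal Society of Edinburgh A 115 (1990), pp. 91–107.

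[4] H. ATTOUCH, J. BOLTE AND B.F. SVAITER, *Convergence of descent methods for semi-algebraic and tame problems*. Mathematical Programming 137 (2013), pp. 91–129.

[5] G. BEYLKIN, *The inversion problem and applications of the generalized Radon transform*. Communications on Pure and Applied Mathematics 37 (1984), pp. 579–599.

[6] J.F. BONNANS, *Second order analysis for control constrained optimal control problems of semilinear elliptic systems*. Rapport de Recherche INRIA 3014, 1996; Applied Mathematics and Optimization 38 (1998), pp. 303–325.

[7] C. CHRISTOF AND D. HAFEMEYER, *On the nonuniqueness and instability of solutions of tracking-type optimal control problems*. Mathematical Control and Related Fields 12 (2022), pp. 421–431.

[8] D. GILBARG AND N.S. TRUDINGER, *Elliptic partial differential equations of second order*. Springer, Berlin, 1983.

[9] K. MALANOWSKI, *Second order conditions and constraint qualifications in stability and sensitivity analysis of solutions to optimization problems in Hilbert spaces*. Applied Mathematics and Optimization 25 (1992), pp. 51–79.

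[10] J. MOSER, *A new technique for the construction of solutions of nonlinear differential equations*. Proc. National Academy of Sciences USA 47 (1961), pp. 1824–1831.

[11] J. PALIS AND W. DE MELO, *Geometric theory of dynamical systems*. Springer, New York, 1982.

[12] D. PIGHIN, *Nonuniqueness of minimizers for semilinear optimal control problems*. J. European Mathematical Society 25 (2023), pp. 2127–2162.

[13] P. POLÁČIK AND K.P. RYBAKOWSKI, *Nonconvergent bounded trajectories in semilinear heat equations*. J. Differential Equations 124 (1996), pp. 472–494.

[14] P. POLÁČIK AND F. SIMONDON, *Nonconvergent bounded solutions of semilinear heat equations on arbitrary domains*. J. Differential Equations 186 (2002), pp. 586–610.

[15] L. SIMON, *Asymptotics for a class of non-linear evolution equations, with applications to geometric problems*. Annals of Mathematics 118 (1983), pp. 525–571.

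[16] J. SOKOLOWSKI, *Sensitivity analysis of control constrained optimal control problems for distributed parameter systems*. SIAM J. Control Optimization 25 (1987), pp. 1542–1556.
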